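# THE PARAMETER SPACES OF A TWO-FUNCTION MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

We determine the paracompact Hausdorff spaces that can replace the real interval in Naselli's two-function minimax theorem, quasi-concavity being read as connectedness of the strict superlevel sets. They are the connected spaces in which every intersection of closed connected sets is connected. The compact ones are therefore the hereditarily unicoherent continua, with or without the fixed point property. We also exhibit a plane continuum on which Ricceri's one-function theorem is true and its two-function extension is false.

*AMS Subject Classification:* 49J35; 90C47; 54F15; 54F55; 54H25

*Keywords:* two-function minimax inequality, global minimum points, hereditary unicoherence, KKM lemma

## 1. Introduction and statement of the main results

Throughout, $X$ and $Y$ are non-empty topological spaces. The lower and upper values of $\varphi:X\times Y\to\mathbb R$ are

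$$\varphi_*=\sup_{y\in Y}\inf_{x\in X}\varphi(x,y),\qquad \varphi^*=\inf_{x\in X}\sup_{y\in Y}\varphi(x,y),$$

and they always satisfy $\varphi_*\le\varphi^*$. For two functions $f\le g$, we are concerned with the inequality

$$f^*\le g_* . \tag{1}$$

A real function $h$ is *inf-compact* if all the sets $\{h\le r\}$ are compact. It is *sup-connected* if all the sets $\{h>r\}$ are connected, and *inf-connected* if $-h$ is sup-connected. The empty set counts as connected. On a real interval, sup-connectedness is the same as quasi-concavity.

Our starting points are a theorem of Ricceri ([13]) and its extension by Naselli ([10], Th. 1.4).

**Theorem 1.1** (Ricceri). *Let $Y$ be an open real interval and let $\Psi:X\times Y\to\mathbb R$ satisfy:*

*R1) $\Psi(x,\cdot)$ is continuous and sup-connected for all $x\in X$;*

*R2) $\Psi(\cdot,y)$ is lower semicontinuous and inf-compact, and has exactly one global minimum point, for all $y\in Y$.*

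*Then $\Psi^*=\Psi_*$.*

**Theorem 1.2** (Naselli). *Let $Y$ be a real interval and let $f,g:X\times Y\to\mathbb R$ satisfy:*

*H1) $f\le g$;*

*H2) $g$ is lower semicontinuous on $X\times Y$;*

*H3) $g(x,\cdot)$ is continuous for all $x\in X$;*

*H4) $f(\cdot,y)$ is lower semicontinuous and inf-compact for all $y\in Y$;*

*H5) $f(x,\cdot)$ is sup-connected for all $x\in X$;*

*H6) $g(\cdot,y)$ has exactly one global minimum point for all $y\in Y$.*

*Then (1) holds.*

In this form the hypotheses make sense for any space $Y$. Both theorems fail on the circle ([14], Remark 1). We ask for which spaces $Y$ Theorem 1.2 is true, and whether they are the same as for Theorem 1.1. The second question arises because R1) puts continuity and sup-connectedness on the same function, whereas H3) and H5) separate them.

We say that a Hausdorff space $Y$ has *property (U)* if $Y$ is connected and the intersection of any family of closed connected subsets of $Y$ is connected. Each non-empty $F\subseteq Y$ then lies in a smallest closed connected set, denoted by $[F]$. We write $[p,q]$ for $[\{p,q\}]$.

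A *continuum* is a compact connected Hausdorff space. It is *hereditarily unicoherent* if any two of its subcontinua have connected intersection. A downward directed family of continua has connected intersection, so for a continuum hereditary unicoherence is equivalent to (U). Real intervals, real trees, tree-like continua and solenoids have property (U). So do the hereditarily indecomposable continua, which exist in every positive dimension ([3]).

Our main result answers the first question.

**Theorem 1.3.** *For a paracompact Hausdorff space $Y$, the following are equivalent:*

*i) inequality (1) holds for every topological space $X$ and all $f,g:X\times Y\to\mathbb R$ satisfying H1)–H6);*

*ii) $Y$ has property (U).*

*If $Y$ is a continuum which is not hereditarily unicoherent, then i) already fails for $X=[-1,1]^2$, with $g$ jointly continuous and strictly convex in $x$.*

Sufficiency does not use paracompactness, and holds under weaker hypotheses on $g$.

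**Theorem 1.4.** *Let $Y$ have property (U). Let $f,g$ satisfy H1), H4), H5), and let $g(x,\cdot)$ be upper semicontinuous for all $x\in X$. Then (1) holds in each of the following cases:*

*a) $g$ is lower semicontinuous on $X\times[F]$ for every non-empty finite $F\subseteq Y$, and the set of global minimum points of $g(\cdot,y)$ is non-empty and connected for all $y\in Y$;*

*b) $g(\cdot,y)$ is inf-connected for all $y\in Y$.*

Case b) is an analogue of Simons' two-function theorem ([17], Th. 1.4), with connectedness in place of convexity. For one function on an interval, Ricceri used inf-connectedness in [12] and connected sets of minima in [14]. General topological minimax theorems, such as those of König ([8]) and Kindler ([7]), work with connected *intersections* of level sets or with a prescribed system of connected segments. No such assumption is made on $X$ here.

The answer to the second question is negative.

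**Theorem 1.5.** *Conditions R1), R2) imply $\Psi^*=\Psi_*$ in each of the following cases:*

*a) $Y$ is a hereditarily unicoherent continuum;*

*b) $Y$ is a Hausdorff compactification of $[0,+\infty)$.*

Consider the plane continuum

$$Y=\{z\in\mathbb C:|z|=1\}\cup\{(1+e^{-t})e^{it}:t\ge0\}.$$

It falls under b), but it contains a circle and so does not have property (U). Hence *Theorem 1.1 is true on this space and Theorem 1.2 is false.*

For metric continua, the roles of the two spaces can be exchanged. The same condition also characterizes the analogues of the Fan–Browder theorem ([4]) and of the KKM lemma. As in [10], the sections of a set $T\subseteq X\times Y$ are denoted by

$$T_x=\{y:(x,y)\in T\},\qquad T^y=\{x:(x,y)\in T\}.$$

**Theorem 1.6.** *For a metric continuum $Z$, the following are equivalent:*

*a) $Z$ is hereditarily unicoherent;*

*b) H1)–H6) imply (1) whenever $X=Z$ and $Y$ is compact;*

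*c) H1)–H6) imply (1) whenever $X=Y=Z$;*

*d) if $T\subseteq Z\times Z$ has all $T_x$ non-empty, closed and connected, and all $T^y$ open, then $x\in T_x$ for some $x$;*

*e) closed sets $F_1,\dots,F_n\subseteq Z$ have a common point whenever there are points $p_i\in F_i$ such that, for all $i,j$, the points $p_i,p_j$ lie in the same component of $F_i\cup F_j$.*

The closest earlier results are the following. For trees, e) is known (see [2] and [11], Th. 5), as are coincidence theorems for multifunctions ([16]). Ward ([18]) proved that an *arcwise connected* metric continuum is hereditarily unicoherent if and only if all its upper semicontinuous continuum-valued self-maps have fixed points. Mańka ([9]) extended the fixed point statement to metric continua that are hereditarily unicoherent and hereditarily decomposable.

That statement cannot be extended to all hereditarily unicoherent continua, since solenoids and Bellamy's continuum ([1]) have continuous self-maps without fixed points. For the whole class, Gray and Vaughan ([6]) obtained an almost fixed point theorem relative to finite covers by subcontinua. On an indecomposable continuum, however, every such cover has the whole space as a member. To our knowledge, d) and e) are new for general hereditarily unicoherent continua.

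Our positive results on spaces with property (U) rest on the following coincidence theorem.

**Theorem 1.7.** *Let $Y$ have property (U) and let $S,T\subseteq X\times Y$. Suppose that all the sets $T_x$ and $S^y$ are non-empty and connected, and that all the sets $X\setminus T^y$ are closed and compact. Suppose also that one of the following holds:*

*a) $S\cap(X\times[F])$ is closed for every non-empty finite $F\subseteq Y$;*

*b) $S_x$ is open for all $x\in X$.*

*Then there is $(x,y)\in S$ with $y\in\overline{T_x}$.*

**Remark 1.8.** The proof in [10] uses Ricceri's alternative principle ([12], Th. 2.3), in which $S$ is only required to be connected and to project onto $Y$. That principle already fails on a triod with ends $a,b,c$. Take $X=[0,1]$, $T_0=\{a\}$, $T_1=\{b\}$, and $T_x=[a,b]$ for $0<x<1$. The set

$$S=(\{0\}\times[b,c])\cup(X\times\{c\})\cup(\{1\}\times[a,c])$$

is connected, projects onto the triod, and misses $T$.

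**Remark 1.9.** For non-compact $Y$, it is not enough to test pairs of sets in (U). Let $Y$ be the graph of $\sin(1/t)$, $0<t\le1$, together with the two points $(0,\pm1)$. Its closed connected subsets with more than one point are the compact arcs of the graph and the sets $Y\cap\{t\le\varepsilon\}$, $\varepsilon>0$. Any two of these have connected intersection, but the sets of the second kind have exactly two points in common.

For non-compact connected $Y$, the counterexamples constructed below use a compact space $X$ which need not be Hausdorff, as Theorem 1.2 permits.

## 2. Proof of Theorem 1.7

In the classical arguments for trees, each point selects one of the branches at that point, and one follows these directions (see, for instance, [11]). We keep the idea of selecting a branch. Since our spaces may contain no arcs, we replace the pursuit by a minimality argument.

**Lemma 2.1.** *Let $D$ be a non-empty connected Hausdorff space in which any two closed connected sets have connected intersection. Let $\Phi$ assign to each $y\in D$ a non-empty closed connected subset of $D$. Suppose that $\Phi$ takes finitely many values and that*

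$$\text{each } y \text{ has a neighbourhood } V \text{ such that } \Phi(y)\subseteq\Phi(y') \text{ for all } y'\in V. \tag{2}$$

*Then $y\in\Phi(y)$ for some $y\in D$.*

*Proof.* Under unions and intersections, $D$ and the values of $\Phi$ generate a finite lattice of closed sets. Let $\mathcal D$ consist of the non-empty connected members of this lattice and of all the singletons of $D$. Every chain in $\mathcal D$ is finite. If $A,B\in\mathcal D$ meet, then $A\cup B$ and $A\cap B$ belong to $\mathcal D$.

Call $E\in\mathcal D$ *bad* if there is a map $\Gamma:E\to\mathcal D$ which satisfies (2) on the space $E$ and has $\Gamma(y)\subseteq E\setminus\{y\}$ for all $y\in E$. Suppose the lemma is false. Then $D$ is bad, so we can choose a minimal bad set $E$ and a corresponding map $\Gamma$.

For $C\in\mathcal D$ with $C\subseteq E$, put

$$W(C)=\{y\in E\setminus C:\Gamma(y)\subseteq C\}.$$

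Since $y\in W(\Gamma(y))$, some of these sets are non-empty. Choose $C$ maximal with $W(C)\ne\emptyset$, and write $W=W(C)$. In particular $C\neq E$. We shall show that $C$ is bad.

First, we have

$$G\in\mathcal D,\quad G\subseteq E,\quad G\cap C\ne\emptyset,\quad G\not\subseteq C\quad\Longrightarrow\quad \overline W\subseteq G. \tag{3}$$

Indeed, $C\cup G\in\mathcal D$ is strictly larger than $C$. Thus $W\setminus G\subseteq W(C\cup G)=\emptyset$, and (3) follows because $G$ is closed.

Next, $W$ is open in $E$. Let $y\in W$. For $y'\in E$ near $y$, we have $y'\notin C$ and $\Gamma(y)\subseteq\Gamma(y')$. Then $\Gamma(y')$ meets $C$, so $C'=C\cup\Gamma(y')$ belongs to $\mathcal D$, and $y'\in W(C')$. Maximality gives $C'=C$, and hence $y'\in W$.

Now $E$ is connected and $\emptyset\ne W\ne E$, so there is a point $q\in E$ with $q\in\overline W\setminus W$. By (2), $\Gamma(q)\subseteq\Gamma(y')$ for some $y'\in W$. Therefore $\Gamma(q)\subseteq C$. Since $q\notin W$, it follows that $q\in C$.

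Define $\Gamma_1:C\to\mathcal D$ by

$$\Gamma_1(y)=\begin{cases}\Gamma(y)\cap C&\text{if }\Gamma(y)\cap C\ne\emptyset,\\ \{q\}&\text{otherwise.}\end{cases}$$

The second case does not occur at $y=q$. Hence $\Gamma_1(y)\subseteq C\setminus\{y\}$ for every $y\in C$.

To check (2) for $\Gamma_1$, it suffices to show that $\Gamma(y)\subseteq\Gamma(y')$ implies $\Gamma_1(y)\subseteq\Gamma_1(y')$. This is clear if both of $\Gamma(y),\Gamma(y')$ meet $C$, or if neither does. In the remaining case, $\Gamma(y')$ meets $C$ and contains the non-empty set $\Gamma(y)$, which misses $C$. Applying (3) to $G=\Gamma(y')$, we obtain

$$\Gamma_1(y)=\{q\}\subseteq\Gamma(y')\cap C=\Gamma_1(y').$$

Thus $C$ is bad, contrary to the minimality of $E$. ∎

We now prove Theorem 1.7. Suppose that

$$y\notin\overline{T_x}\quad\text{for all }(x,y)\in S. \tag{4}$$

The closed compact sets $X\setminus T^y$, $y\in Y$, have empty intersection. So there is a non-empty finite set $F\subseteq Y$ with $X=\bigcup_{p\in F}T^p$. Put $D=[F]$.

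For $y\in D$, define a relation on $F\setminus\{y\}$ by

$$p\sim_y q\iff y\notin[p,q].$$

It is an equivalence relation, because $[p,p]=\{p\}$ and $[p,q]\subseteq[p,w]\cup[w,q]$ for every $w$.

Let $x\in S^y$. The set $T_x\cap F$ is non-empty, and $[p,q]\subseteq\overline{T_x}$ for all $p,q$ in it. By (4), it is contained in a single class of $\sim_y$. Consequently, as $B$ runs over the classes, the sets $S^y\cap\bigcup_{p\in B}T^p$ form a disjoint, relatively open cover of $S^y$. Since $S^y$ is non-empty and connected, exactly one of them is non-empty. Call the corresponding class $B(y)$, and put $O(y)=\bigcup_{p\in B(y)}T^p$. Then $S^y\subseteq O(y)$, and

$$p\in F,\quad T^p\cap S^y\ne\emptyset\quad\Longrightarrow\quad p\in B(y). \tag{5}$$

Set $\Phi(y)=[B(y)]\subseteq D$. This map takes finitely many values. The set $\bigcup_{p,q\in B(y)}[p,q]$ is closed and connected, contains $B(y)$, and misses $y$. Hence $y\notin\Phi(y)$ for all $y\in D$. To contradict Lemma 2.1, it remains to verify (2).

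Fix $y\in D$. We claim that $y$ has a neighbourhood $V$ in $D$ such that

$$S^{y'}\cap O(y)\neq\emptyset\quad\text{for all }y'\in V. \tag{6}$$

In case b), choose $x\in S^y$ and take $V=S_x\cap D$. In case a), the set $K=X\setminus O(y)$ is compact, so the projection $K\times D\to D$ is a closed map. The image of $S\cap(K\times D)$ is then closed and misses $y$. We take its complement as $V$; for $y'\in V$ we have $\emptyset\neq S^{y'}\subseteq O(y)$.

Shrink $V$ so that it misses the closed set $\Phi(y)$, and let $y'\in V$. Since $y'\notin[B(y)]$, the set $B(y)$ lies in one class of $\sim_{y'}$. By (5) and (6), that class is $B(y')$. Thus $\Phi(y)\subseteq\Phi(y')$, which proves (2). ∎

## 3. Proofs of Theorems 1.4 and 1.3

*Proof of Theorem 1.4.* Suppose that $g_*<r<f^*$ for some $r\in\mathbb R$, and put $T=\{f>r\}$. Each $T_x$ is non-empty because $r<f^*$. By H4) and H5), $T$ satisfies the hypotheses of Theorem 1.7. By H1) and the upper semicontinuity of $g(x,\cdot)$,

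$$g(x,y)\ge r\quad\text{whenever }y\in\overline{T_x}. \tag{7}$$

In case a), put

$$S=\bigcap_{w\in X}\{(x,y):g(x,y)-g(w,y)\le0\}. \tag{8}$$

Then $S^y$ is the set of global minimum points of $g(\cdot,y)$. Each function $(x,y)\mapsto g(x,y)-g(w,y)$ is lower semicontinuous on $X\times[F]$ for finite $F$. So $S$ satisfies condition a) of Theorem 1.7.

In case b), put $S=\{g<r\}$. This set satisfies condition b) of Theorem 1.7.

In both cases the sets $S^y$ are non-empty and connected, and $g<r$ on $S$; here we use $g_*<r$. The point given by Theorem 1.7 contradicts (7). ∎

*Proof of Theorem 1.3.* Theorem 1.4 a) shows that ii) implies i). Assume now that ii) fails. We shall construct a compact space $X$ and functions $f,g$ satisfying H1)–H6) with $f^*=1$ and $g_*=0$.

If $Y$ is disconnected, take a continuous $s:Y\to\{0,1\}$ and points $a,b$ with $s(a)=0$, $s(b)=1$. Let $X=\{0,1\}$ be discrete and let $g(x,y)=|x-s(y)|$. The characteristic function of $\{(0,b),(1,a)\}$ serves as $f$.

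So let $Y$ be connected. There are closed connected sets $C_\alpha$, $\alpha\in\Lambda$, with

$$\bigcap_{\alpha\in\Lambda}C_\alpha=P\cup Q,$$

where $P,Q$ are non-empty, closed and disjoint. Fix $a\in P$ and $b\in Q$. Since $Y$ is normal, there is a continuous $u:Y\to[-1,1]$ equal to $1$ on $P$ and to $-1$ on $Q$. The closed set $N=\{|u|\le3/4\}$ misses $\bigcap_\alpha C_\alpha$.

We shall take for $f$ the characteristic function of a set $T\subseteq X\times Y$ with all $T_x$ non-empty and connected and all $T^y$ open. As $X$ is compact and $Y$ is connected, such an $f$ satisfies H4), H5) and $f^*=1$.

*Case 1: $Y$ is a continuum.* We may assume that the family consists of two sets $A,B$. The closed sets $A\cap N$ and $B\cap N$ are disjoint. Choose a continuous $v:Y\to[-1,1]$ equal to $1$ on the first and to $-1$ on the second. Put $X=[-1,1]^2$ and $s=(u,v):Y\to X$. For $x=(t,z)\in X$, define

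$$T_x=\begin{cases}\{b\}&\text{if }t\ge1/2,\\ \{a\}&\text{if }t\le-1/2,\\ A&\text{if }|t|<1/2,\ z\le-1/2,\\ B&\text{if }|t|<1/2,\ z\ge1/2,\\ A\cup B&\text{if }|t|<1/2,\ |z|<1/2.\end{cases}$$

Since $a,b\in A\cap B$, these sets are connected, and $T_x\subseteq T_{x'}$ for $x'$ near $x$. Hence each $T^y$ is open. Using the Euclidean norm, put

$$g(x,y)=16\,|x-s(y)|^2 .$$

This function is continuous and strictly convex in $x$. It satisfies H2), H3), H6), and $g_*=0$.

For H1), we must show that $|x-s(y)|\ge1/4$ whenever $y\in T_x$. If $|t|\ge1/2$, then $|t-u(y)|\ge3/2$. If $|t|<1/2$ and $y\notin N$, then $|t-u(y)|>1/4$. Finally, let $|t|<1/2$ and $y\in N$. Either $y\in A$ and $z<1/2$, or $y\in B$ and $z>-1/2$. In both cases $|z-v(y)|>1/2$. This settles Case 1, including the last assertion of the theorem.

*Case 2: $Y$ is an arbitrary connected paracompact Hausdorff space.* The open sets $Y\setminus(C_\alpha\cap N)$ cover $Y$. Take a locally finite partition of unity subordinate to this cover, and divide it by its pointwise maximum. We obtain continuous functions $\varphi_\alpha:Y\to[0,1]$, with a locally finite family of supports, such that

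$$\varphi_\alpha=0\ \text{ on }C_\alpha\cap N,\qquad \max_{\alpha\in\Lambda}\varphi_\alpha=1\ \text{ on }Y.$$

Give the set

$$X_0=\{(t,z)\in[-1,1]\times[0,1]^\Lambda: z_\alpha>1/2\text{ for some }\alpha\}$$

the topology induced by the product topology. It is the union of the open sets $O_a=\{t<1/2\}$ and $O_b=\{t>-1/2\}$.

Form $X$ by adding two points $\omega_a,\omega_b$ to $X_0$. Declare $V\subseteq X$ open when both of the following hold:

- $V\cap X_0$ is open in $X_0$;
- if $c\in\{a,b\}$ and $\omega_c\in V$, then $O_c\setminus K\subseteq V$ for some compact $K\subseteq X_0$.

This is a topology in which $X_0$ is an open subspace. A neighbourhood of $\omega_a$ and a neighbourhood of $\omega_b$ together cover the complement of a compact subset of $X_0$. Hence $X$ is compact.

Put $T_{\omega_a}=\{a\}$, $T_{\omega_b}=\{b\}$ and, for $x=(t,z)\in X_0$,

$$T_x=\begin{cases}\{b\}&\text{if }t\ge1/2,\\ \{a\}&\text{if }t\le-1/2,\\ \bigcup\{C_\alpha:z_\alpha>1/2\}&\text{if }|t|<1/2.\end{cases}$$

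These sets are non-empty and connected, since every $C_\alpha$ contains $a$ and $b$. For $c\in\{a,b\}$ we have $T^c=O_c\cup\{\omega_c\}$. For any other $y$, the set $T^y$ is the union of the sets $\{|t|<1/2,\ z_\alpha>1/2\}$ over those $\alpha$ with $y\in C_\alpha$. Thus all the $T^y$ are open.

Define $s:Y\to X_0$ by $s(y)=(u(y),(\varphi_\alpha(y))_{\alpha\in\Lambda})$, and put

$$g(x,y)=\min\{1,\,4\|x-s(y)\|_\infty\}\quad(x\in X_0),\qquad g(\omega_a,y)=g(\omega_b,y)=1.$$

The only zero of $g(\cdot,y)$ is $s(y)$, so H6) holds and $g_*=0$. By local finiteness, $s$ is continuous for the supremum norm, which gives H3).

On the open set $X_0\times Y$, the function $g$ is a supremum of continuous functions, so it is lower semicontinuous there. Given $y_0\in Y$, choose $\alpha$ with $\varphi_\alpha(y_0)=1$. The set

$$K=\{(t,z)\in[-1,1]\times[0,1]^\Lambda:z_\alpha\ge5/8\}$$

is a closed compact subset of $X_0$. We have $g=1$ on $(X\setminus K)\times\{\varphi_\alpha>7/8\}$, which is a neighbourhood of both $(\omega_a,y_0)$ and $(\omega_b,y_0)$. This proves H2).

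For H1), it suffices to consider $x=(t,z)\in X_0$ and $y\in T_x$. As in Case 1, $|t-u(y)|\ge1/4$ unless $|t|<1/2$ and $y\in N$. In that event, $y\in C_\alpha\cap N$ for some $\alpha$ with $z_\alpha>1/2$, so $z_\alpha-\varphi_\alpha(y)>1/2$. Hence $g=1$ on $T$, and H1) holds. ∎

## 4. Proofs of Theorems 1.5 and 1.6

*Proof of Theorem 1.5.* a) By Theorem 1.4 a), with $f=g=\Psi$, it suffices to show that $\Psi$ is lower semicontinuous on $X\times[F]$ for every non-empty finite $F\subseteq Y$. For intervals, this step is due to Saint Raymond ([15], Lemma 4).

Let $(x_0,y_0)\in X\times[F]$ and $r<r'<\Psi(x_0,y_0)$. The set $V=\{y:\Psi(x_0,y)>r'\}$ is an open neighbourhood of $y_0$. For $p\in F\setminus V$, let $E_p$ be the component of $p$ in $Y\setminus V$. Every component of a non-empty proper closed subset of a continuum meets the boundary of that subset ([5], Lemma 6.1.25). So we can choose $q_p\in E_p\cap\overline V$. Put

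$$F'=(F\cap V)\cup\{q_p:p\in F\setminus V\}.$$

The set $[F']\cup\bigcup_{p\in F\setminus V}E_p$ is closed and connected, and it contains $F$. It therefore contains $[F]$. Since the sets $E_p$ miss $V$, we get

$$[F]\cap V\subseteq[F'].$$

On the finite set $F'\subseteq\overline V$ we have $\Psi(x_0,\cdot)\ge r'>r$. By R2), $x_0$ has a neighbourhood $O$ such that $\Psi>r$ on $O\times F'$. For $x\in O$, R1) gives

$$[F']\subseteq\overline{\{y:\Psi(x,y)>r\}}\subseteq\{y:\Psi(x,y)\ge r\}.$$

Thus $\Psi\ge r$ on $O\times([F]\cap V)$. As $r<\Psi(x_0,y_0)$ was arbitrary, the required semicontinuity follows.

b) The half-line is locally compact and dense in $Y$, so it is open in $Y$. For $t>0$, the set $[0,t)$ is therefore open in $Y$, while $[0,t]$ is closed. It follows that a connected subset of $Y$ which contains two points of the half-line contains all the points between them. Hence the restriction of $\Psi$ to $X\times(0,+\infty)$ satisfies the hypotheses of Theorem 1.1. Since $(0,+\infty)$ is dense in $Y$ and each $\Psi(x,\cdot)$ is continuous,

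$$\Psi^*=\inf_{x\in X}\sup_{t>0}\Psi(x,t)=\sup_{t>0}\inf_{x\in X}\Psi(x,t)\le\Psi_*. \qquad ∎$$

*Proof of Theorem 1.6.* a) ⇒ b). Suppose that $g_*<r<f^*$ and put $T=\{f>r\}$. Let $x_y$ be the global minimum point of $g(\cdot,y)$. The set (8) is closed by H2) and H3). So $y\mapsto x_y$ has closed graph, and it is continuous because $Z$ is compact.

Define $R\subseteq Z\times Z$ by $R_x=\{x_y:y\in T_x\}$. Each $R_x$ is non-empty and connected, and each $R^z=\bigcup\{T^y:x_y=z\}$ is open. Theorem 1.7, applied to the diagonal of $Z\times Z$ and to $R$, gives a point $x\in\overline{R_x}$. The image of the compact set $\overline{T_x}$ under $y\mapsto x_y$ is closed and contains $R_x$. Hence $x=x_y$ for some $y\in\overline{T_x}$. As in (7), we get $r\le g(x_y,y)\le g_*$, a contradiction.

b) ⇒ c) is immediate.

c) ⇒ a). Suppose that a) fails, and take $s,f,g$ from Case 1 of the proof of Theorem 1.3, with $Y=Z$. If $d$ is the metric of $Z$, the functions

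$$\tilde f(x,y)=f(s(x),y),\qquad \tilde g(x,y)=g(s(x),y)+d(x,y)$$

satisfy H1)–H6) on $Z\times Z$. However, $\tilde f^*=1$ and $\tilde g_*=0$.

a) ⇒ d). Apply Theorem 1.7 with $S$ equal to the diagonal.

d) ⇒ e). Let $L_{ij}$ be the component of $F_i\cup F_j$ containing $p_i$ and $p_j$, the case $i=j$ included. Suppose that $\bigcap_iF_i=\emptyset$. Then $J(x)=\{i:x\notin F_i\}$ is non-empty for every $x\in Z$. Put

$$T_x=\bigcup_{i,j\in J(x)}L_{ij}.$$

This set is non-empty and closed, and it is connected because $p_i\in L_{ij}\cap L_{ik}$. Each $T^y$ is a union of open sets of the form $Z\setminus(F_i\cup F_j)$. Yet $x\notin T_x$ for every $x$, contrary to d).

e) ⇒ a). Suppose that a) fails, and take $A,B,a,b,u$ from the same Case 1. Put

$$F_1=\{u\le0\},\qquad F_2=\{u\ge0\},\qquad F_3=A,\qquad F_4=B,$$

with $p_1=b$ and $p_2=p_3=p_4=a$. The sets $F_1\cup F_2=Z$, $A$ and $B$ are connected and contain both $a$ and $b$, so the hypothesis of e) is satisfied. But $\bigcap_iF_i=A\cap B\cap\{u=0\}=\emptyset$. ∎
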